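\documentclass[fleqn,10pt]{article}
\usepackage[a4paper,left=3cm,right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{bm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}

\setlist[description]{leftmargin=*}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\bb}{\bm{b}}
\newcommand{\qq}{\bm{q}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arcosh}{arcosh}

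\begin{document}

\title{A Short Proof of Exact Recovery for\\ Hyperbolic Embeddings with Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Keller-Ressel and Nargang that the L-hydra algorithm recovers a point configuration in $d$-dimensional hyperbolic space, up to isometry, from its distances to any set of landmarks not contained in a hyperplane. We show that the eigenvectors computed by the algorithm combine the landmarks into a Lorentz-orthonormal basis, and that the algorithm returns the coordinates of the original points in this basis. The argument uses only the Cauchy--Schwarz inequality and a dimension count. It does not invoke Sylvester's law of inertia, the Perron--Frobenius theorem, the extension of isometries or pseudoinverses. We also include a separate elementary proof that L-hydra minimizes strain.
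\end{abstract}

\section{Introduction}
Hyperbolic space is a common target for embeddings of networks and other distance data, with uses in routing \cite{kleinberg}, in models of network growth \cite{papadopoulos} and in the approximation of shortest paths \cite{chowdhary}. When all pairwise distances are known, an embedding can be read off from the eigendecomposition of a single matrix \cite{wilson,hydra,tabaghi}. For large networks, Keller-Ressel and Nargang \cite{lhydra} proposed the method \texttt{L-hydra}, which uses only the distances to a small set of \emph{landmarks}. Their main theorem \cite[Thm.~3.1]{lhydra} says that nothing is lost if the data are exactly hyperbolic: as soon as the landmarks do not lie in a hyperplane, the whole configuration is recovered up to isometry. Their proof follows the two stages of the algorithm. It shows that the landmarks are embedded exactly, extends this embedding to an isometry of the whole space, and carries the isometry through a Moore--Penrose inverse to reach the other points. Here, we show that the theorem follows from one observation: on exact data, \texttt{L-hydra} is a \emph{change of basis}. The basis can be written down directly. It yields the signs of the eigenvalues, the recovery of all points at once, and the fact that they land on the correct sheet of the hyperboloid. The complete argument consists of Lemma~\ref{lem:sign} and three short paragraphs in Section~\ref{sec:theory}. In the same section we reprove the second theorem of \cite{lhydra}, on strain minimization; neither proof depends on the other. Finally, Section~\ref{sec:example} illustrates the argument on four points.

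\section{Background}

\subsection{Hyperbolic space}
We keep the notation of \cite{lhydra}; see also \cite[Ch.~3]{ratcliffe}. Let $d \ge 1$ and let $J = \diag(1,-1,\dotsc,-1)$ have size $d+1$. The \emph{Lorentz product} on $\RR^{d+1}$ is $\xx \circ \yy = \xx^\top J \yy$. Hyperbolic $d$-space of curvature $-\kappa < 0$ and its distance are
\begin{equation}\label{eq:Hd}
\cH_d = \set{\xx \in \RR^{d+1}: \xx \circ \xx = 1,\ x_1 > 0}, \qquad \dist^\kappa_H(\xx,\yy) = \frac{1}{\sqrt{\kappa}} \arcosh(\xx \circ \yy).
\end{equation}
A \emph{hyperplane} of $\cH_d$ is a non-empty intersection of $\cH_d$ with a $d$-dimensional linear subspace. Thus a non-empty subset of $\cH_d$ lies in no hyperplane exactly when it spans $\RR^{d+1}$. We need one standard fact, cf.~\cite[\S3.1]{ratcliffe}.

\begin{lem}\label{lem:sign}
If $\xx \circ \xx > 0$, $\yy \circ \yy \ge 0$ and $\yy \neq 0$, then $\xx \circ \yy$ is non-zero and has the sign of $x_1 y_1$.
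\end{lem}
\begin{proof}
Write $\xx = (x_1,\xx')$ and $\yy = (y_1,\yy')$. The assumptions give $|\xx'| < |x_1|$, $|\yy'| \le |y_1|$ and $y_1 \neq 0$. By the Cauchy--Schwarz inequality, $|\xx \circ \yy - x_1 y_1| \le |\xx'|\,|\yy'| < |x_1 y_1|$.
\end{proof}

\subsection{Landmark-based embeddings}\label{sec:prior}
The idea behind our proof comes from Euclidean multidimensional scaling. Gower \cite{gower66} showed that the eigenvectors of a centered Gram matrix give the coordinates of the points along their principal axes, and explained in \cite{gower68} how to place an additional point. De Silva and Tenenbaum \cite{desilva} interpret landmark multidimensional scaling in the same way, through the principal axes of the landmarks. The vectors $\vv_k$ below are the Lorentzian counterparts of these axes.

Much is also known for indefinite inner products. Embeddings into pseudo-Euclidean spaces, including the placement of new points, are treated in \cite{pekalska}. For an invertible landmark block, formula \eqref{eq:columns} below appears in the Nystr\"om method of Oglic and G\"artner \cite[Sec.~2]{oglic}. Gisbrecht and Schleif \cite{gisbrecht} note that the Nystr\"om approximation of a Gram matrix is exact when the landmark block has the same rank as the whole matrix. In the hyperbolic setting, Putinar and Vishwakarma \cite[Sec.~9]{putinar} relate the theorem of \cite{lhydra} to matrix completion, observing that $d+1$ linearly independent landmarks force the missing entries. Our contribution is to let the principal axes carry the entire proof, including the statements about the spectrum and the sheet, which a formula for the missing entries does not by itself provide.

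\section{The landmarked hydra algorithm}

\subsection{Formulation of the embedding problem}
There are $n = l+m$ objects, the first $l$ of which are the landmarks. The data consist of two non-negative matrices. The symmetric $l \times l$ matrix $D_L$ has zero diagonal and holds the dissimilarities among landmarks. The $m \times l$ matrix $D_N$ holds those from the other objects to the landmarks. Applying $\cosh$ entry by entry, we set
\begin{equation}\label{eq:A}
A_L = \cosh(\sqrt{\kappa}\,D_L), \qquad A_N = \cosh(\sqrt{\kappa}\,D_N), \qquad A = \begin{pmatrix} A_L \\ A_N \end{pmatrix} \in \RR^{n \times l}.
\end{equation}
If the dissimilarities are the distances between points $\xx_1,\dotsc,\xx_n \in \cH_d$, then \eqref{eq:Hd} gives
\begin{equation}\label{eq:gram}
A = X J X_L^\top, \qquad \text{and in particular} \qquad A_L = X_L J X_L^\top,
\end{equation}
where $X$ has rows $\xx_1^\top,\dotsc,\xx_n^\top$ and $X_L$ consists of its first $l$ rows. The task is to reconstruct $X$ from $A$, up to isometry.

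\subsection{Solving the embedding problem}
Algorithm~\ref{algo} restates the method of \cite{lhydra}. It is convenient to label the $d+1$ columns of the output by the index set
\[ K = \set{1} \cup \set{l-d+1,\dotsc,l}, \]
taken in increasing order.

\begin{algorithm}[H]
\caption{\texttt{L-hydra}$\,(D_L,D_N,d,\kappa)$, after \cite{lhydra}}\label{algo}
\begin{description}
\item[Input] Matrices $D_L$, $D_N$ as above, a dimension $1 \le d \le l$, and $\kappa > 0$.
\item[Step 1] Compute the eigenvalues $\lambda_1 \ge \dotsb \ge \lambda_l$ of $A_L$ and corresponding orthonormal eigenvectors $\qq_1,\dotsc,\qq_l$. Choose the sign of $\qq_1$ so that its first entry is non-negative.
\item[Step 2] If $\lambda_{l-d+1} \ge 0$, return \textbf{Null}. Otherwise let $\hat X_L$ have the columns $\sqrt{|\lambda_k|}\,\qq_k$ for $k \in K$.
\item[Step 3] Let $\hat X_N$ have the columns $A_N \qq_1/\sqrt{\lambda_1}$ and $-A_N \qq_k/\sqrt{-\lambda_k}$ for $k \in K \setminus \set{1}$.
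\item[Return] The matrix $\hat X = [\hat x_{ik}] = \begin{psmallmatrix} \hat X_L \\ \hat X_N \end{psmallmatrix}$, with rows $\hat\xx_1^\top,\dotsc,\hat\xx_n^\top$.
\end{description}
\end{algorithm}

Since $A_L$ has trace $l$, we always have $\lambda_1 > 0$. Since $A_L \qq_k = \lambda_k \qq_k$, Steps 2 and 3 are a single formula:
\begin{equation}\label{eq:columns}
\hat x_{ik} = \frac{\sqrt{|\lambda_k|}}{\lambda_k}\,(A \qq_k)_i, \qquad i = 1,\dotsc,n, \quad k \in K.
\end{equation}
The choice of sign in Step 1 says that $\hat x_{11} \ge 0$.

\begin{rem}\label{rem:signs}
In \cite{lhydra}, $\qq_1$ is understood to be the positive Perron eigenvector. Some convention is necessary, because replacing $\qq_1$ by $-\qq_1$ moves the output to the other sheet. Ours selects the same vector (see Theorem~\ref{thm:optimal}) without presupposing its positivity. Step 3 is the second of the two expressions in \cite[Eq.~(18)]{lhydra}. The first contains a misprint, with $-1/\lambda_k$ in place of $1/\lambda_k$; see Section~\ref{sec:example}.
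\end{rem}

\subsection{Theoretical properties}\label{sec:theory}
The following are Theorems~3.1 and~3.2 of \cite{lhydra}. They hold for every choice of eigenvectors permitted in Step~1.

\begin{thm}[Exact Recovery]\label{thm:exact}
Let $\xx_1,\dotsc,\xx_n \in \cH_d$, and suppose that no hyperplane of $\cH_d$ contains the landmarks $\xx_1,\dotsc,\xx_l$, where $l \ge d$. Let $D_L$ and $D_N$ consist of the distances $\dist^\kappa_H(\xx_i,\xx_j)$ with $j \le l$. Then \texttt{L-hydra}$\,(D_L,D_N,d,\kappa)$ does not return \textbf{Null}, the points $\hat\xx_1,\dotsc,\hat\xx_n$ belong to $\cH_d$, and
\begin{equation}\label{eq:exact}
\dist^\kappa_H(\hat\xx_i,\hat\xx_j) = \dist^\kappa_H(\xx_i,\xx_j), \qquad i,j = 1,\dotsc,n.
\end{equation}
\end{thm}

\begin{thm}[Optimal Approximation]\label{thm:optimal}
Consider any input for which $A_L$ has $d$ or more negative eigenvalues. Then $\hat X_L$ minimizes $\Vert A_L - Y J Y^\top \Vert_F$ over $Y \in \RR^{l \times (d+1)}$, and $\hat X_N$ minimizes $\Vert A_N - Z J \hat X_L^\top \Vert_F$ over $Z \in \RR^{m \times (d+1)}$, where $\norm{\cdot}_F$ is the Frobenius norm. In addition, $\hat x_{i1} > 0$ for all $i$.
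\end{thm}

\begin{proof}[Proof of Thm.~\ref{thm:exact}]
For $k = 1,\dotsc,l$, let $\vv_k = X_L^\top \qq_k$ be the linear combination of the landmarks whose coefficients are the entries of $\qq_k$. By \eqref{eq:gram},
\begin{equation}\label{eq:key}
\xx_i \circ \vv_k = (A\qq_k)_i \qquad \text{and} \qquad \vv_j \circ \vv_k = \qq_j^\top A_L \qq_k = \lambda_k \delta_{jk}.
\end{equation}
For $k \ge 2$ we have $\vv_1 \circ \vv_1 > 0$ and $\vv_1 \circ \vv_k = 0$, so Lemma~\ref{lem:sign} leaves two possibilities: either $\lambda_k = \vv_k \circ \vv_k < 0$, or $\vv_k = 0$ and $\lambda_k = 0$. The non-zero $\vv_k$ are therefore Lorentz-orthogonal with non-zero squares, and hence linearly independent. They span $\RR^{d+1}$, because the landmarks do and the $\qq_k$ span $\RR^l$. So there are exactly $d+1$ of them, which means that exactly $d$ eigenvalues are negative. Thus the algorithm does not return \textbf{Null}, and the vectors $\bb_k = \vv_k/\sqrt{|\lambda_k|}$, $k \in K$, form a basis of $\RR^{d+1}$ with $[\bb_j \circ \bb_k] = J$.

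Expanding $\xx_i$ in this orthogonal basis and using \eqref{eq:key} and \eqref{eq:columns}, we get
\begin{equation}\label{eq:expansion}
\xx_i = \sum_{k \in K} \frac{\xx_i \circ \vv_k}{\lambda_k}\,\vv_k = \sum_{k \in K} \hat x_{ik}\,\bb_k, \qquad \text{and so} \qquad \xx_i \circ \xx_j = \hat\xx_i^\top J \hat\xx_j = \hat\xx_i \circ \hat\xx_j
\end{equation}
for all $i,j = 1,\dotsc,n$.

By Lemma~\ref{lem:sign} again, the numbers $\hat x_{i1} = \xx_i \circ \bb_1$ are non-zero and have a common sign, that of the first coordinate of $\bb_1$. As $\hat x_{11} \ge 0$, they are positive. With \eqref{eq:expansion} this gives $\hat\xx_i \in \cH_d$ and \eqref{eq:exact}.
\end{proof}

For the second theorem, \cite{hydra,lhydra} use the Hoffman--Wielandt inequality and the law of inertia. We use test vectors instead, chosen by the dimension count familiar from the Courant--Fischer theorem \cite[Ch.~4]{horn}. The last step is the usual variational argument for the Perron vector of a symmetric matrix.

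\begin{proof}[Proof of Thm.~\ref{thm:optimal}]
In this proof, orthogonality is Euclidean. Since $\hat X_L J \hat X_L^\top = \sum_{k \in K} \lambda_k \qq_k \qq_k^\top$, the squared error of $\hat X_L$ is $\sum_{k=2}^{l-d} \lambda_k^2$. Let $Y$ have arbitrary columns $\yy_1,\dotsc,\yy_{d+1}$ and put
\[ E = A_L - YJY^\top = A_L - \yy_1\yy_1^\top + \yy_2\yy_2^\top + \dotsb + \yy_{d+1}\yy_{d+1}^\top. \]
Let $p$ be the number of positive eigenvalues of $A_L$, so that $1 \le p \le l-d$. Choose unit vectors as follows.
\begin{itemize}
\item For $2 \le k \le p$, in increasing order, take $\uu_k \in \spn(\qq_1,\dotsc,\qq_k)$ orthogonal to $\yy_1$ and to $\uu_2,\dotsc,\uu_{k-1}$. Then $\uu_k^\top E \uu_k \ge \uu_k^\top A_L \uu_k \ge \lambda_k > 0$.
\item For $p < k \le l-d$, in decreasing order, take $\uu_k \in \spn(\qq_k,\dotsc,\qq_l)$ orthogonal to $\yy_2,\dotsc,\yy_{d+1}$ and to $\uu_{k+1},\dotsc,\uu_{l-d}$. Then $\uu_k^\top E \uu_k \le \uu_k^\top A_L \uu_k \le \lambda_k \le 0$.
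\end{itemize}
Each choice is possible, as the dimension exceeds the number of conditions by one. The two groups lie in orthogonal subspaces, so the $\uu_k$ are orthonormal and
\[ \norm{E}_F^2 \ge \sum_{k=2}^{l-d} (\uu_k^\top E \uu_k)^2 \ge \sum_{k=2}^{l-d} \lambda_k^2. \]
Hence $\hat X_L$ is optimal. Next, the rows of any $Z J \hat X_L^\top$ lie in $\spn(\qq_k : k \in K)$, and the rows of $\hat X_N J \hat X_L^\top = A_N \sum_{k \in K} \qq_k\qq_k^\top$ are the orthogonal projections of the rows of $A_N$ onto this space. Hence $\hat X_N$ is optimal.

Finally, all entries of $A$ are positive, and $\qq_1$ maximizes $\uu^\top A_L \uu$ over unit vectors. If $\qq_1$ had entries of opposite signs, taking absolute values would increase this quantity. So it has none, and the entries of $A\qq_1$ are non-zero with a common sign. By \eqref{eq:columns} and $\hat x_{11} \ge 0$, all $\hat x_{i1}$ are positive.
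\end{proof}

The proof of Theorem~\ref{thm:exact} also identifies the isometry that the algorithm applies.

\begin{cor}[Explicit isometry]\label{cor:isometry}
In the setting of Theorem~\ref{thm:exact}, let $\psi(\xx)$ be the coordinate vector of $\xx$ in the basis $(\bb_k)_{k \in K}$. Then $\psi$ maps $\cH_d$ isometrically onto itself, and $\psi(\xx_i) = \hat\xx_i$ for all $i$.
\end{cor}
\begin{proof}
The linear bijection $\psi$ preserves the Lorentz product, because $[\bb_j \circ \bb_k] = J$, and it sends $\xx_i$ to $\hat\xx_i$ by \eqref{eq:expansion}. In particular it permutes $\cH_d \cup (-\cH_d)$. By Lemma~\ref{lem:sign}, its first coordinate $\xx \circ \bb_1$ has constant sign on $\cH_d$, and this sign is positive at $\xx_1$. So $\psi$ maps each of the two sheets into, and hence onto, itself.
\end{proof}

\begin{rem}
The consistency of the landmark and non-landmark embeddings, \cite[Cor.~3.1]{lhydra}, is formula \eqref{eq:columns} for $i \le l$.
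\end{rem}

\subsection{Comparison with earlier proofs}
We list the ingredients of the proof of Theorem~\ref{thm:exact} in \cite{lhydra} and what takes their place.
\begin{description}
\item[Signs of the eigenvalues.] These are obtained in \cite{lhydra} from Sylvester's law of inertia, for a rectangular congruence. Here the required case drops out of constructing the basis, which is needed anyway.
\item[Landmarks.] In \cite{lhydra}, the residual formula from the proof of Theorem~\ref{thm:optimal} shows that the landmark distances are reproduced. One then uses that an isometry between finite sets is induced by a Lorentz matrix. Here there is no separate step for landmarks and nothing to extend.
\item[Non-landmarks.] In \cite{lhydra}, Step 3 is identified with a Moore--Penrose inverse, whose behavior under that Lorentz matrix is then used. Here the expansion \eqref{eq:expansion} covers all points.
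\item[Choice of sheet.] Positivity of the first coordinates rests in \cite{lhydra} on the Perron--Frobenius theorem. Here it is a second use of Lemma~\ref{lem:sign}.
\end{description}
One could also assemble a proof from the Nystr\"om identity $XJX^\top = A A_L^{+} A^\top$ behind the results quoted in Section~\ref{sec:prior}, where $A_L^{+}$ is the pseudoinverse. This would replace the second and third items. The first and fourth would remain, and the identity itself would have to be established for singular $A_L$, which is the case whenever $l > d+1$. The proof above has no need for this identity: the eigenvectors in the kernel of $A_L$ simply give $\vv_k = 0$.

\section{Numerical Example}\label{sec:example}
Take $d = \kappa = 1$, the landmarks $\xx_1 = (1,0)$, $\xx_2 = (2,\sqrt3)$, $\xx_3 = (7,4\sqrt3)$, and the further point $\xx_4 = (26,15\sqrt3)$. Then
\[ A_L = \begin{pmatrix} 1&2&7\\ 2&1&2\\ 7&2&1 \end{pmatrix}, \qquad A_N = \begin{pmatrix} 26&7&2 \end{pmatrix}. \]
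The eigenvalues of $A_L$ are $9$, $0$, $-6$, with eigenvectors $(2,1,2)/3$, $(1,-4,1)/\sqrt{18}$, $(-1,0,1)/\sqrt2$. We find $\vv_2 = 0$ and the basis $\bb_1 = (2,\sqrt3)$, $\bb_3 = (\sqrt3,2)$. The algorithm returns
\[ \hat\xx_1 = (2,-\sqrt3), \qquad \hat\xx_2 = (1,0), \qquad \hat\xx_3 = (2,\sqrt3), \qquad \hat\xx_4 = (7,4\sqrt3), \]
which are the coordinates of the four points in this basis; for instance, $\xx_4 = 7\bb_1 + 4\sqrt3\,\bb_3$. The misprinted expression mentioned in Remark~\ref{rem:signs} would give $\hat\xx_4 = (7,-4\sqrt3)$, and thus $\hat\xx_1 \circ \hat\xx_4 = 2$ instead of $26$.

\begin{thebibliography}{99}
\bibitem{chowdhary} K.~Chowdhary and T.~G. Kolda. An improved hyperbolic embedding algorithm. \emph{Journal of Complex Networks}, 6(3):321--341, 2018.
\bibitem{desilva} V.~de~Silva and J.~B. Tenenbaum. Sparse multidimensional scaling using landmark points. Technical report, Stanford University, 2004.
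\bibitem{gisbrecht} A.~Gisbrecht and F.-M. Schleif. Metric and non-metric proximity transformations at linear costs. \emph{Neurocomputing}, 167:643--657, 2015. arXiv:1411.1646.
\bibitem{gower66} J.~C. Gower. Some distance properties of latent root and vector methods used in multivariate analysis. \emph{Biometrika}, 53:325--338, 1966.
\bibitem{gower68} J.~C. Gower. Adding a point to vector diagrams in multivariate analysis. \emph{Biometrika}, 55:582--585, 1968.
\bibitem{horn} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 2nd edition, 2013.
\bibitem{hydra} M.~Keller-Ressel and S.~Nargang. Hydra: a method for strain-minimizing hyperbolic embedding of network- and distance-based data. \emph{Journal of Complex Networks}, 8(1):cnaa002, 2020.
\bibitem{lhydra} M.~Keller-Ressel and S.~Nargang. Strain-minimizing hyperbolic network embeddings with landmarks. arXiv:2207.06775, 2022. Also published in \emph{Journal of Complex Networks}; all references here are to the arXiv version.
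\bibitem{kleinberg} R.~Kleinberg. Geographic routing using hyperbolic space. In \emph{Proceedings of IEEE INFOCOM}, 2007.
\bibitem{oglic} D.~Oglic and T.~G\"artner. Scalable learning in reproducing kernel Kre\u{\i}n spaces. In \emph{Proceedings of ICML}, 2019. arXiv:1809.02157.
\bibitem{papadopoulos} F.~Papadopoulos, M.~Kitsak, M.~\'A. Serrano, M.~Bogu\~n\'a, and D.~Krioukov. Popularity versus similarity in growing networks. \emph{Nature}, 489:537--540, 2012.
\bibitem{pekalska} E.~P\k{e}kalska, P.~Pacl\'{\i}k, and R.~P.~W. Duin. A generalized kernel approach to dissimilarity-based classification. \emph{Journal of Machine Learning Research}, 2:175--211, 2001.
\bibitem{putinar} M.~Putinar and P.~K. Vishwakarma. Hyperbolic distance matrix completion. arXiv:2609.10403, 2026.
\bibitem{ratcliffe} J.~G. Ratcliffe. \emph{Foundations of Hyperbolic Manifolds}. Springer, 2nd edition, 2006.
\bibitem{tabaghi} P.~Tabaghi and I.~Dokmani\'c. Hyperbolic distance matrices. In \emph{Proceedings of ACM SIGKDD}, 2020. arXiv:2005.08672.
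\bibitem{wilson} R.~C. Wilson, E.~R. Hancock, E.~P\k{e}kalska, and R.~P.~W. Duin. Spherical and hyperbolic embeddings of data. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36(11):2255--2269, 2014.
\end{thebibliography}

\end{document}
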